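# The Sharp Sparsity Limit of Nuclear plus $l_{2,1}$ Minimization for Blind Deconvolution on Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Blind deconvolution on a graph with $N$ nodes asks for a sparse input $\mathbf x$ and $L$ filter coefficients $\mathbf h$ from one output. A standard relaxation recovers $\mathbf x\mathbf h^\top$ by minimizing a weighted sum of the nuclear norm and the $l_{2,1}$ norm. We prove that for every real normal graph-shift operator and every input with $L\|\mathbf x\|_1^2\ge(1+\epsilon)N\|\mathbf x\|_2^2$, this program fails for all weights at once, except for a fraction $3e^{-c\epsilon\sqrt L}$ of the unit filters. Explicit unweighted graphs show that the constant is sharp. On generalized Paley graphs with $L$ distinct eigenvalues, the program stably recovers a typical filter and about $S$ random sources when $LS\le(1-\epsilon)N$, provided that the amplitudes are bounded with non-zero mean and that $L$ and $S$ exceed a power of $\ln N$. On these graphs the $l_1$, $l_{2,1}$ and nuclear norms each fail for generic filters once two sources have opposite signs, while on some of them the sum recovers $N/\mathrm{polylog}(N)$ sources. For flat filters and very uneven amplitudes, the sum can even recover matrices with $N^{1+c}$ non-zero entries.**

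Keywords: graph deconvolution, lifting method, sharp threshold, sum of norms, generalized Paley graphs

## I. Introduction

Many signals on networks start at a few nodes and then spread along the edges. A common model of the spreading is a *graph filter*, a polynomial of degree less than $L$ in a *graph-shift operator*. Blind deconvolution seeks the filter and the $S$ sources from the $N$ values of one output. The output is linear in the rank-one and row-sparse matrix $\mathbf x\mathbf h^\top$, which suggests minimizing a convex penalty over all matrices that fit the data.

Segarra, Mateos, Marques and Ribeiro [1] introduced this approach on graphs, with two penalties. One is the sum of the nuclear norm and the $l_{2,1}$ norm, considered earlier in [2]. The other is the entrywise $l_1$ norm of SparseLift [3]. Their guarantee concerns the $l_1$ norm and needs $N$ of order at least $LS\ln^2N$. Du [4] treated noisy observations, with an error bound of order $\sqrt{N\ln N}$ times the noise level, under conditions that force $N\ge L^2S^2$. Both results replace the graph Fourier matrix by a random resampling of its rows. Flinth [5] analyzed the $l_{2,1}$ norm in a Gaussian model, and Ye and Mateos [6] analyzed a different program that uses many outputs.

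The two penalties are regarded in [1] and [4] as comparable. The argument in [1] rests on the lower bounds of Oymak et al. [7] for sums of norms; see also [8], [9]. Those bounds leave the present case undecided. The number of measurements here equals the number of rows, which is exactly the borderline of their criterion for the nuclear norm.

We determine how far the guarantees for the sum can be improved on actual graphs, without resampling. For sources of equal magnitude and typical long filters, no normal shift operator allows recovery beyond $LS=N$, and explicit graphs reach this limit with no logarithmic or constant loss. The same graphs show that the two penalties can differ by almost a factor $N$ in the number of sources they recover.

Section II formulates the problem. Section III states the results and the tools, Section IV contains the proofs, and Section V concludes.

## II. Problem Formulation

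### A. Notation

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The sum and the maximum of the Euclidean norms of the rows are $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$.

We write $[\mathbf z_l]$ for the matrix with columns $\mathbf z_l$, $\circ$ for the entrywise product, $\mathbf e_v$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. For a set $\Omega$ of nodes, $\mathbf X_\Omega=\mathbf I_\Omega\mathbf X$ is $\mathbf X$ with the rows outside $\Omega$ set to zero.

### B. The Graph Model

The graph-shift operator $\mathbf S\in\mathbb R^{N\times N}$ is normal and has at least $L$ distinct eigenvalues. Let $p_0,\dots,p_{L-1}$ be real polynomials of degree less than $L$ such that the matrices $\mathbf A_l=p_l(\mathbf S)$ satisfy $\operatorname{tr}(\mathbf A_l\mathbf A_{l'}^\top)=N\delta_{ll'}$. For $\mathbf Z=[\mathbf z_l]\in\mathbb R^{N\times L}$, put
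$$\mathcal M(\mathbf Z)=\sum_{l=0}^{L-1}\mathbf A_l\mathbf z_l .$$
The filter $\sum_lh_l\mathbf A_l$ and the input $\mathbf x$ produce the observation $\mathbf y=\mathcal M(\mathbf x\mathbf h^\top)+\boldsymbol\omega$, where $\|\boldsymbol\omega\|_2\le\eta$.

### C. Optimization Problems

We study
$$\min_{\mathbf Z}\ \|\mathbf Z\|_*+\lambda\|\mathbf Z\|_{2,1}\quad\text{s.t.}\quad\|\mathbf y-\mathcal M(\mathbf Z)\|_2\le\eta,\tag{P.1}$$
where $\lambda=\infty$ stands for the $l_{2,1}$ norm alone, and
$$\min_{\mathbf Z}\ \|\mathbf Z\|_1\quad\text{s.t.}\quad\|\mathbf y-\mathcal M(\mathbf Z)\|_2\le\eta.\tag{P.2}$$
These are Problems (P.6) and (P.7) of [4], written in the vertex domain. Problem (P.1) does not depend on the choice of the orthonormal basis $(p_l)$.

A program *recovers* $\mathbf x\mathbf h^\top$ if this matrix is its unique minimizer when $\eta=0$. Problem (P.2) never recovers a matrix with more than $N$ non-zero entries. Indeed, the support of such a matrix carries a non-zero element of $\ker\mathcal M$, and the $l_1$ norm is locally affine in that direction.

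## III. Main Results

### A. Preliminary Definitions

The *effective sparsity* of $\mathbf x\ne\mathbf 0$ is $s(\mathbf x)=\|\mathbf x\|_1^2/\|\mathbf x\|_2^2$. It equals the number of sources when they have equal magnitudes. The next two assumptions concern only our examples.

*Assumption 1:* $N=km+1$ is prime, $m$ is even and $L=k+1$. The nodes are the elements of $\mathbb F_N$, and two nodes are adjacent when their difference lies in the subgroup of $\mathbb F_N^*$ of order $m$. The operator $\mathbf S$ is the adjacency matrix of this *generalized Paley graph*.

The additive characters diagonalize $\mathbf S$. The trivial character has eigenvalue $m$, and each of the $k$ cosets of the subgroup gives a smaller eigenvalue of multiplicity $m$. These eigenvalues are distinct, because the primitive $N$-th roots of unity are linearly independent over $\mathbb Q$. Let $\boldsymbol\Pi_0=\mathbf 1\mathbf 1^\top/N$ and $\boldsymbol\Pi_1,\dots,\boldsymbol\Pi_k$ be the eigenprojections. Under Assumption 1 we use the basis
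$$\mathbf A_0=\sqrt N\,\boldsymbol\Pi_0,\qquad\mathbf A_l=\sqrt{N/m}\,\boldsymbol\Pi_l\quad(1\le l\le k),$$
and we call $\mathbf h$ *flat* if $|h_l|=L^{-1/2}$ for all $l$.

*Assumption 2:* The entries of $\mathbf x$ are independent. Each is zero with probability $1-S/N$, and otherwise has the law of a non-zero random variable $\xi$ with
$$\mathbb E\xi^2=1,\qquad|\xi|\le B,\qquad|\mathbb E\xi|\ge1/B.$$
We put $\kappa=\mathbb E|\xi|\in[1/B,1]$.

Some condition on the mean is needed on these graphs, since $h_0$ has no effect on the output when $\mathbf 1^\top\mathbf x=0$.

### B. Theorems and Corollary

The first theorem applies to every shift operator of Section II-B.

*Theorem 1:* There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1$ and $\eta=0$, and let $\mathbf x$ be a fixed input with
$$L\,s(\mathbf x)\ge(1+\epsilon)N.$$
If $\mathbf h$ is uniform on the unit sphere of $\mathbb R^L$, then
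$$\mathbb P\big(\mathbf x\mathbf h^\top\text{ minimizes (P.1) for some }\lambda\in[0,\infty]\big)\le3e^{-c\epsilon\sqrt L}.$$

Thus tuning $\lambda$ with knowledge of the solution does not help. Failure also excludes every error bound proportional to $\eta$, because for $\boldsymbol\omega=\mathbf 0$ a strictly better matrix stays feasible for all $\eta>0$.

*Theorem 2:* There are absolute constants $C_1,C_2$ with the following property. Under Assumptions 1 and 2, let $0<\epsilon\le1/2$ and $K=B\ln N/\epsilon$, and suppose that $\min\{L,S\}\ge K^{C_1}$. Let $\mathbf h$ be a fixed unit vector, and suppose that either

(i) $LS\le(1-\epsilon)N$, $\ \|\mathbf h\|_\infty\le K/\sqrt L$ and $\lambda=20/(\epsilon\sqrt S)$; or

(ii) $\kappa^2LS\le(1-\epsilon)N$, $\ \mathbf h$ is flat and $\lambda=\epsilon\kappa/(20\sqrt S)$.

Then, with probability at least $1-1/N$, for all $\eta\ge0$ and all $\|\boldsymbol\omega\|_2\le\eta$, every minimizer $\hat{\mathbf Z}$ of (P.1) satisfies
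$$\|\hat{\mathbf Z}-\mathbf x\mathbf h^\top\|_F\le K^{C_2}\sqrt S\,\eta.$$

The next proposition records what fails on the same graphs.

*Proposition 1:* Let Assumption 1 hold and $\eta=0$.

(a) If $\mathbf h$ is flat and $L\,s(\mathbf x)>N$, then (P.1) recovers $\mathbf x\mathbf h^\top$ for no $\lambda\in[0,\infty]$.

(b) If $\mathbf h$ has no zero coordinate and $\mathbf x$ has entries of both signs, then none of the $l_1$, $l_{2,1}$ and nuclear norms alone recovers $\mathbf x\mathbf h^\top$. The $l_1$ norm also fails in any other orthonormal basis $(p_l)$ in which the filter has no zero coordinate.

For a fixed law of $\xi$, we have $s(\mathbf x)/(\kappa^2S)\to1$ in probability as $S\to\infty$. Hence part (a) shows that case (ii) of Theorem 2 is sharp for every such law.

*Corollary 1:* In (a) and (b), let $\mathbf x$ follow Assumption 2 with a fixed law $\xi\in\{\pm1\}$, and let $\mathbf h$ be uniform on the sphere and independent of $\mathbf x$. Let $L,S\to\infty$ with $LS/N\to\alpha\in(0,\infty)$.

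(a) If $\alpha>1$, the probability that (P.1) recovers $\mathbf x\mathbf h^\top$ for some $\lambda$ tends to $0$ for every sequence of shift operators. If $\alpha<1$, it tends to $1$ for every sequence satisfying Assumption 1 and $\min\{L,N/L\}\ge(\ln N)^{C_1+1}$.

(b) There is such a sequence with $L\sim(\ln N)^{C_1+1}$. On it, if $\alpha<1$ and $\xi$ takes both signs, then with probability tending to $1$ the sum recovers about $\alpha N/(\ln N)^{C_1+1}$ sources, while each of the three single norms fails.

(c) There are an absolute $c>0$, a sequence of graphs as in Assumption 1 and input laws as in Assumption 2 such that, for flat $\mathbf h$ and with probability tending to $1$, the matrix $\mathbf x\mathbf h^\top$ has at least $N^{1+c}$ non-zero entries and is recovered by (P.1).

### C. Main Ingredients

*1) Concentration:* We use the following consequences of the matrix Bernstein inequality [10], of Talagrand's inequality in the form of [11, Theorem 1.1], and of concentration on the sphere [12, Theorem 5.1.4]. The constants $C,c>0$ are absolute.

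*Proposition 2:* Let $\mathbf X_i$ be independent centered real matrices with at most $N$ rows and columns, $N\ge3$, and $\|\mathbf X_i\|\le R$. Put $Z=\|\sum_i\mathbf X_i\|$.

(a) Let $\sigma^2=\max\{\|\sum\mathbb E\mathbf X_i\mathbf X_i^\top\|,\|\sum\mathbb E\mathbf X_i^\top\mathbf X_i\|\}$. With probability at least $1-N^{-10}$, we have $Z\le C(\sigma+R)\ln N$.

(b) Let the $\mathbf X_i$ be column vectors and $\sigma_*^2=\|\sum\mathbb E\mathbf X_i\mathbf X_i^\top\|$. With probability at least $1-N^{-10}$,
$$Z\le\mathbb EZ+C\big(\sigma_*+\sqrt{R\,\mathbb EZ}+R\big)\ln N.$$

(c) If $\Phi$ is $\ell$-Lipschitz on the unit sphere of $\mathbb R^L$, then $\mathbb P(|\Phi-\mathbb E\Phi|\ge1)\le2e^{-cL/\ell^2}$.

*2) Decoupling:* The second tool is [13, Theorem 1].

*Proposition 3:* Let $(X_v)$ be independent, let $(X'_v)$ be an independent copy, and let the functions $f_{vw}$ take values in a finite-dimensional normed space. For an absolute $C$ and all $t>0$,
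$$\mathbb P\Big(\big\|\sum_{v\ne w}f_{vw}(X_v,X_w)\big\|\ge t\Big)\le C\,\mathbb P\Big(C\big\|\sum_{v\ne w}f_{vw}(X_v,X'_w)\big\|\ge t\Big).$$

*3) Gram Matrices:* Under Assumption 1, put
$$\mathbf G_l=\mathbf A_l^2,\qquad\mathbf D_l=\mathbf G_l-\mathbf I,\qquad\mathbf T_v=[\mathbf D_l\mathbf e_v]_{1\le l\le k}.$$
The last bound below is a classical computation with Gauss periods.

*Proposition 4:* Each $\mathbf G_l$ has unit diagonal. We have $\mathcal M^*\mathcal M(\mathbf Z)=[\mathbf G_l\mathbf z_l]$ and $\|\mathcal M(\mathbf Z)\|_2\le\|\mathbf Z\|_{2,1}$. Moreover,
$$\|\mathbf T_v\|^2\le N/m\le L,\qquad\|\mathbf T_v\|_{2,\infty}^2\le k/m.$$

*Proof:* We have $\mathbf G_0=\mathbf 1\mathbf 1^\top$. For $l\ge1$, the entry $(\mathbf G_l)_{vw}$ is the average of $e^{2\pi ia(v-w)/N}$ over $a$ in the $l$-th coset. So the diagonals are $1$. The formula for $\mathcal M^*\mathcal M$ follows from the orthogonality of the eigenspaces. Thus $\mathcal M$ is an isometry on matrices supported on one given row, which gives the $l_{2,1}$ bound.

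The matrix $[\mathbf G_l\mathbf e_v]_{l\ge1}$ has orthogonal columns of squared norm $N/m$, and $\mathbf T_v$ is obtained by setting its row $v$ to zero. Multiplication by a non-zero residue permutes the cosets, so the other rows have equal norms. Their squared norm is $k(N/m-1)/(N-1)\le k/m$. ■

## IV. Proof of the Main Results

### A. Technical Lemmas

For Theorem 1 we may assume $\|\mathbf x\|_2=1$ and $L\ge4$; smaller $L$ are covered by decreasing $c$. Let $\mathbf v_i\in\mathbb C^N$ be orthonormal eigenvectors of $\mathbf S$, and put $\hat x_i=\mathbf v_i^H\mathbf x$. The vector of values of $p_0,\dots,p_{L-1}$ at the $i$-th eigenvalue is non-zero, since the $p_l$ span the constants. Let $\boldsymbol\phi_i$ be its normalization. Every $\mathbf Y\in\operatorname{range}(\mathcal M^*)$ has the form
$$\mathbf Y=\sum_ic_i\mathbf v_i\boldsymbol\phi_i^H,\qquad\|\mathbf Y\|_F^2=\sum_i|c_i|^2.\tag{1}$$
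Define
$$\mathbf Q=\operatorname{Re}\sum_i|\hat x_i|^2\boldsymbol\phi_i\boldsymbol\phi_i^H,\qquad\mathcal E=(L\mathbf Q)^{1/2}\mathcal B,$$
where $\mathcal B$ is the unit ball of $\mathbb R^L$. The key fact is that $\operatorname{tr}\mathbf Q=1$ on every graph. Put $b=\lambda\sqrt{N/L}$.

*Lemma 1:* Under the hypothesis of Theorem 1, if $\|\mathbf h\|_2=1$ and $\mathbf x\mathbf h^\top$ minimizes (P.1), then $\mathbf h\in r(b)\mathcal E$, where
$$r(b)=\frac{1+b}{1+(1+\epsilon/3)b}.$$

*Proof:* Let $\lambda<\infty$. By optimality, some $\mathbf Y=\mathbf Y_1+\lambda\mathbf Y_2$ lies in $\operatorname{range}(\mathcal M^*)$, where $\mathbf Y_1$ and $\mathbf Y_2$ are subgradients of the two norms at $\mathbf x\mathbf h^\top$. They satisfy
$$\|\mathbf Y_1\|\le1,\quad\mathbf Y_1\mathbf h=\mathbf x,\quad\mathbf Y_1^\top\mathbf x=\mathbf h,\quad\|\mathbf Y_2\|_{2,\infty}\le1,\quad\mathbf Y_2^\top\mathbf x=\|\mathbf x\|_1\mathbf h.$$
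Consequently,
$$\|\mathbf Y\|_F\le\sqrt L\,(1+b),\qquad\|\mathbf Y\mathbf h-\mathbf x\|_2\le b\sqrt L.\tag{2}$$
For $\mathbf g\in\mathbb R^L$, the Cauchy–Schwarz inequality in (1) gives
$$(1+\lambda\|\mathbf x\|_1)\langle\mathbf h,\mathbf g\rangle=\mathbf x^\top\mathbf Y\mathbf g\le(1+b)\sqrt{L\,\mathbf g^\top\mathbf Q\mathbf g}.$$
The square root is the support function of $\mathcal E$, and $\lambda\|\mathbf x\|_1\ge b\sqrt{1+\epsilon}\ge(1+\epsilon/3)b$. For $\lambda=\infty$, use $\mathbf Y=\mathbf Y_2$ and $r(\infty)=(1+\epsilon/3)^{-1}$. ■

Taking only $\mathbf g=\mathbf h$ gives the criterion of [7, Theorem 3.1 and Proposition 3.1] for the whitened measurements. It excludes all $\lambda$ when $\mathbf h^\top\mathbf Q\mathbf h<1/L$, but $1/L$ is exactly the mean of this quadratic form. We will use the volume of $\mathcal E$ instead, together with a second condition for small $\lambda$.

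Fix an absolute constant $\nu\in(0,1]$ with $\int_0^\infty e^{-t}(\nu+4t)^{-1}dt\ge5$. Put $b_0=\sqrt{\nu/L}\le1/2$ and
$$\Phi(\mathbf h)=\sum_i\frac{|\hat x_i|^2}{\nu+L|\boldsymbol\phi_i^H\mathbf h|^2}.$$

*Lemma 2:* If $\|\mathbf h\|_2=1$ and $\mathbf x\mathbf h^\top$ minimizes (P.1) with $\eta=0$ and $b\le b_0$, then $\Phi(\mathbf h)\le4$. For uniform $\mathbf h$, we have $\mathbb P(\Phi(\mathbf h)\le4)\le2e^{-c/\|\mathbf Q\|}$ with an absolute $c>0$.

*Proof:* Expand the subgradient $\mathbf Y$ as in (1). By the Cauchy–Schwarz inequality,
$$\frac{|\hat x_i|^2}{\nu+L|\boldsymbol\phi_i^H\mathbf h|^2}\le\frac{|c_i\boldsymbol\phi_i^H\mathbf h-\hat x_i|^2}{\nu}+\frac{|c_i|^2}{L}.$$
Summing over $i$ and using (2) gives $\Phi(\mathbf h)\le1+9/4$.

The matrix $\operatorname{Re}(\boldsymbol\phi_i\boldsymbol\phi_i^H)$ is positive semidefinite with trace $1$ and rank at most $2$. Hence $|\boldsymbol\phi_i^H\mathbf h|^2$ is stochastically dominated by $h_0^2+h_1^2$, and
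$$\mathbb P\big(L(h_0^2+h_1^2)>t\big)=(1-t/L)_+^{(L-2)/2}\le e^{-t/4}.$$
By the choice of $\nu$, this gives $\mathbb E\Phi\ge5$.

The function $t\mapsto(\nu+t^2)^{-1}$ is $\nu^{-3/2}$-Lipschitz, so
$$|\Phi(\mathbf h)-\Phi(\mathbf g)|\le\nu^{-3/2}\sqrt L\sum_i|\hat x_i|^2|\boldsymbol\phi_i^H(\mathbf h-\mathbf g)|\le\nu^{-3/2}\sqrt{L\|\mathbf Q\|}\,\|\mathbf h-\mathbf g\|_2.$$
Proposition 2(c) completes the proof. ■

### B. Proof of Theorem 1

*Proof:* The segments from the origin to the unit vectors in $r\mathcal E$ lie in $r\mathcal E$. Comparing volumes gives
$$\mathbb P(\mathbf h\in r\mathcal E)\le r^L\det(L\mathbf Q)^{1/2}.$$
Let $a_1\ge\dots\ge a_L\ge0$ be the eigenvalues of $L\mathbf Q$. Their sum is $L$, and $a\le e^{a-1}$, so
$$\det(L\mathbf Q)\le a_1e^{1-a_1}\le\min\{1,2e^{-a_1/2}\}.$$

Suppose first that $a_1\ge\sqrt L$. Since $r(b)\le1$, Lemma 1 bounds the probability in the theorem by $\sqrt2e^{-\sqrt L/4}$.

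Otherwise $\|\mathbf Q\|<L^{-1/2}$. By Lemma 2, optimality for some $b\le b_0$ has probability at most $2e^{-c\sqrt L}$. For $b\ge b_0$ we have $r(b)\le r(b_0)\le1-\epsilon b_0/5$. So optimality for some $b\ge b_0$ has probability at most $e^{-\epsilon\sqrt{\nu L}/5}$. ■

### C. Local Isometry Property

In Sections IV-C to IV-E the hypotheses of Theorem 2 hold. Put $\delta=\min\{L,S\}^{-1/4}$. We write $a\lesssim a'$, or $a=\tilde O(a')$, if $|a|\le K^Ca'$ with an absolute $C$ that does not depend on $C_1$. Since $K\ge2$, this absorbs constants. We choose $C_1$ last, so that each $\tilde O(\delta)$ term is smaller than any required fixed negative power of $K$.

In both cases $S\le B^2N/L\le B^2m$ and $\|\mathbf h\|_\infty\lesssim L^{-1/2}$. We apply Proposition 2 only $O(N^2)$ times, and decoupling costs a constant factor. All estimates below therefore hold together with probability at least $1-1/N$.

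*Parameters.* In case (i), put $\zeta=\tau=\epsilon/20$ and $\rho=1+2\zeta$. In case (ii), put $\zeta=\epsilon\kappa/20$, $\tau=1/\zeta$ and $\rho=\tau+\kappa+\zeta$. In both cases the objective is proportional to
$$\tau\|\mathbf Z\|_*+S^{-1/2}\|\mathbf Z\|_{2,1}.$$
With $t=(\tau-\zeta)/\rho\in[0,1)$, we have
$$\rho^2\ge\tau^2+2\tau\kappa+1+\zeta^2,\qquad(1-t)\rho\sqrt{S/m}\le\Big(1+\frac\epsilon{10}\Big)\sqrt{1-\epsilon}\le1-\frac{2\epsilon}5.\tag{3}$$

*Centering.* Let $\Omega$ be the support of $\mathbf x$. We enlarge it so that the amplitudes become centered, an idea adapted from the derandomization of signs in [14].

Put $M=(\tau+1)^2/\zeta^2$. Mark nodes outside $\Omega$ independently, so that each node is marked with unconditional probability $MS/N$. Let $\Gamma$ consist of $\Omega$ and the marked nodes. Each node then lies in $\Gamma$ independently with probability $\theta=(M+1)S/N\lesssim1/L$, which is less than $1$.

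To a function $\varphi$ associate the vector with entries
$$\frac{\varphi(x_v)}{\sqrt S}\ \text{ on }\Omega,\qquad-\frac{\mathbb E\varphi(\xi)}{M\sqrt S}\ \text{ on }\Gamma\setminus\Omega,\qquad0\ \text{ elsewhere}.$$
Let $\mathbf o$, $\mathbf z$ and $\mathbf f$ be the vectors associated with $\varphi(\xi)=1$, $\xi$ and $\tau\xi+\operatorname{sign}\xi$. The entries of each are i.i.d. and $\tilde O(S^{-1/2})$. Given $\Gamma$, they are independent and centered. By (3), $\mathbb E\|\mathbf f\|_2^2\le\rho^2$.

The scalar case of Proposition 2(a) gives
$$|\Gamma|\lesssim S,\quad\frac{\|\mathbf x\|_2^2}S=1+\tilde O(\delta),\quad\frac{\mathbf 1^\top\mathbf x}S=\mathbb E\xi+\tilde O(\delta),\quad\|\mathbf f\|_2^2\le\rho^2+\tilde O(\delta).$$
Put $\bar{\mathbf x}=\mathbf x/\|\mathbf x\|_2$ and $\mathbf u=\mathbf f+\tau(\sqrt S/\|\mathbf x\|_2-1)\mathbf z$. The coefficient of $\mathbf z$ is $\tilde O(\delta)$, and
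$$\mathbf u_\Omega=\tau\bar{\mathbf x}+S^{-1/2}\operatorname{sign}\mathbf x,\qquad\sqrt S\,\|\mathbf u_{\Omega^c}\|_\infty\le\zeta^2+\tilde O(\delta).\tag{4}$$
Let $\beta=\langle\mathbf u,\bar{\mathbf x}\rangle$ and $\mu=\beta/(\mathbf 1^\top\bar{\mathbf x})$. Then $\tau\le\beta\lesssim1$ and $\mu\lesssim S^{-1/2}$. Finally, put
$$\mathbf h'=\mathbf h-h_0\mathbf e_0,\qquad\mathbf D=\sum_{l\ge1}h_l^2\mathbf D_l,\qquad\mathbf G=\sum_{l\ge1}h_l^2\mathbf G_l=(1-h_0^2)\mathbf I+\mathbf D.$$

The next lemma uses the method of [15] for random submatrices.

*Lemma 3:* For all $l\ge1$ and all nodes $v$,
$$\|\mathbf A_l\mathbf I_\Gamma\|\lesssim1,\qquad\|\mathbf I_\Gamma\mathbf D_l\mathbf e_v\|_2\lesssim1,\qquad\|(\mathbf T_v)_\Gamma\|\lesssim\delta\sqrt L,$$
$$\|\mathbf I_\Gamma\mathbf D\mathbf e_v\|_2\lesssim\delta,\qquad\|\mathbf I_\Gamma\mathbf D\mathbf I_\Gamma\|\lesssim\delta.$$

*Proof:* Let $\mathbf X$ be a fixed matrix with rows $\mathbf r_v^\top$ and at most $N$ columns. Apply Proposition 2(a) to $\sum_v(1_{v\in\Gamma}-\theta)\mathbf r_v\mathbf r_v^\top$, with $R=\|\mathbf X\|_{2,\infty}^2$ and $\sigma^2\le\theta R\|\mathbf X\|^2$. This gives
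$$\|\mathbf X_\Gamma\|\lesssim\sqrt\theta\,\|\mathbf X\|+\|\mathbf X\|_{2,\infty}.\tag{5}$$

The symmetric matrix $\mathbf A_l$ has unit rows and norm at most $\sqrt L$, so (5) gives the first bound. The second follows from $\mathbf D_l=\mathbf A_l^2-\mathbf I$. By (5) and Proposition 4,
$$\|(\mathbf T_v)_\Gamma\|\lesssim1+\sqrt{k/m}\lesssim\delta\sqrt L.$$
The fourth bound follows because $\mathbf D\mathbf e_v=\mathbf T_v(h_l^2)_{l\ge1}$ and $\|\mathbf h\circ\mathbf h\|_2\lesssim L^{-1/2}$.

The matrix $\mathbf D$ has zero diagonal. By Proposition 3, for the last bound it suffices to treat $\mathbf I_\Gamma\mathbf D\mathbf I_{\Gamma'}$, where $\Gamma'$ is an independent copy of $\Gamma$. The matrix $\mathbf D\mathbf I_{\Gamma'}$ has norm at most $L\|\mathbf h\|_\infty^2+1\lesssim1$, and its rows have norm $\tilde O(\delta)$ by the fourth bound. Now apply (5) given $\Gamma'$. ■

In particular, the restriction of $\mathbf G$ to $\Gamma\times\Gamma$ has all eigenvalues at least $1/2$. Let $\mathbf J$ be its inverse, extended by zeros. Define
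$$\mathbf q_0=\mu\mathbf 1,\qquad\mathbf q_l=\mathbf G_l\mathbf u\quad(l\ge1),\qquad\mathbf F=[\mathbf q_l-\mathbf u]_{0\le l\le k}.$$
Let $\tilde{\mathbf F}$ be $\mathbf F_\Gamma$ with column $0$ replaced by $\mu\sqrt S\,\mathbf o-\mathbf u$. Note that $\tilde{\mathbf F}_\Omega=\mathbf F_\Omega$.

*Lemma 4:* The following estimates hold.

(a) $\|\mathbf F\|_\infty\lesssim S^{-1/2}$ and $\|\mathbf F(\mathbf h\circ\mathbf h)\|_\infty+\|\mathbf D\mathbf J\tilde{\mathbf F}\|_\infty\lesssim\delta S^{-1/2}$.

(b) $\|\tilde{\mathbf F}\|\lesssim\delta\sqrt L$.

(c) $\|\mathbf F^\top\bar{\mathbf x}\|_\infty\lesssim\delta$, and $\|\mathbf q_l\|_2\le\sqrt L\,(\rho+\tilde O(\delta))$ for $l\ge1$.

(d) $\sqrt S\,\|\mathbf F\operatorname{diag}(\mathbf h')\|_{2,\infty}\le\rho\sqrt{S/m}+\tilde O(\delta)$.

*Proof:* (a) Condition on $\Gamma$. If $\mathbf a$ is determined by $\Gamma$, Proposition 2(a) shows that its inner products with $\mathbf o,\mathbf z,\mathbf f$, and hence with $\mathbf u$, are $\tilde O(\|\mathbf a_\Gamma\|_2S^{-1/2})$. Apply this, with Lemma 3, to
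$$\mathbf a=\mathbf D_l\mathbf e_v,\qquad\mathbf D\mathbf e_v,\qquad\mathbf D_l\mathbf J\mathbf D\mathbf e_v,\qquad\mathbf J\mathbf D\mathbf e_v\qquad(l\ge1).$$
The first choice has $\|\mathbf a_\Gamma\|_2\lesssim1$ and bounds $F_{vl}$. The others have $\|\mathbf a_\Gamma\|_2\lesssim\delta$. They bound $\sum_{l\ge1}h_l^2F_{vl}$, $(\mathbf D\mathbf J\tilde{\mathbf F})_{vl}$ and $(\mathbf D\mathbf J\tilde{\mathbf F})_{v0}$, respectively. Finally, $F_{v0}=\mu-u_v\lesssim S^{-1/2}$ and $h_0\lesssim\delta$.

(b) The columns $l\ge1$ of $\tilde{\mathbf F}$ form the matrix $\sum_{w\in\Gamma}u_w(\mathbf T_w)_\Gamma$. Given $\Gamma$, apply Proposition 2(a) with $\mathbf f$ and $\mathbf z$ in place of $\mathbf u$. By Lemma 3, both $\sigma$ and $R$ are $\tilde O(\delta\sqrt L)$. Column $0$ has norm $\tilde O(1)$, and $1\le\delta\sqrt L$.

(c) The choice of $\mu$ gives $(\mathbf F^\top\bar{\mathbf x})_0=0$. Let $l\ge1$, $\mathbf a\in\{\mathbf x/\sqrt S,\mathbf z,\mathbf f\}$ and $\mathbf b\in\{\mathbf z,\mathbf f\}$. We claim that $\mathbf a^\top\mathbf D_l\mathbf b\lesssim\delta$.

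Since $\mathbf D_l$ has zero diagonal, Proposition 3 lets us replace $\mathbf b$ by an independent copy. Its entries are centered, have variance $\tilde O(1/N)$ and are $\tilde O(S^{-1/2})$. Lemma 3 gives $\|\mathbf D_l\mathbf a\|_2\lesssim\sqrt L$ and $\|\mathbf D_l\mathbf a\|_\infty\lesssim1$. Given $\mathbf a$, Proposition 2(a) yields the bound $\tilde O(\sqrt{L/N}+S^{-1/2})$, which proves the claim.

Thus $\bar{\mathbf x}^\top\mathbf D_l\mathbf u$ and $\mathbf u^\top\mathbf D_l\mathbf u$ are $\tilde O(\delta)$. The first of these is $(\mathbf F^\top\bar{\mathbf x})_l$, and
$$\|\mathbf q_l\|_2^2=\frac Nm\big(\|\mathbf u\|_2^2+\mathbf u^\top\mathbf D_l\mathbf u\big).$$

(d) Here we do not condition on $\Gamma$. Row $v$ of $[h_l\mathbf D_l\mathbf f]_{l\ge1}$ is the transpose of $\operatorname{diag}(h_1,\dots,h_k)\mathbf T_v^\top\mathbf f$. This is a sum of independent centered vectors, one for each entry of $\mathbf f$. Since $\mathbb Ef_w^2\le\rho^2/N$, Proposition 4 bounds the parameters of Proposition 2(b) by
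$$\mathbb EZ\le\rho/\sqrt m,\qquad\sigma_*^2\lesssim1/N,\qquad R\lesssim(Sm)^{-1/2}.$$
Hence
$$\sqrt S\,Z\le\rho\sqrt{S/m}+\tilde O\big(\sqrt{S/N}+S^{-1/4}\sqrt{S/m}\big)=\rho\sqrt{S/m}+\tilde O(\delta).$$
By the proof of (a), replacing $\mathbf f$ by $\mathbf u$ changes each entry of $\mathbf D_l\mathbf f$ by $\tilde O(\delta S^{-1/2})$. Since $\|\mathbf h\|_2=1$, the row norm changes by no more than that. ■

### D. Construction of an Exact Dual Certificate

The certificate does not match the $l_{2,1}$ subgradient on $\Omega$. The mismatch has small spectral norm, so the nuclear norm absorbs it. Put $\mathbf P=\mathbf I_L-\mathbf h\mathbf h^\top$. For $\mathbf g\in\mathbb R^L$, define
$$\mathbf a(\mathbf g)=-\mathbf J\tilde{\mathbf F}(\mathbf g\circ\mathbf h),\qquad\mathbf V(\mathbf g)=[h'_l\mathbf G_l\mathbf a(\mathbf g)],$$
$$\mathbf Y(\mathbf g)=[g_l\mathbf q_l]+\mathbf V(\mathbf g)=\mathbf u\mathbf g^\top+\mathbf F\operatorname{diag}(\mathbf g)+\mathbf V(\mathbf g).$$

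Lemma 4(b) gives $\|\mathbf a(\mathbf g)\|_2\lesssim\delta\|\mathbf g\|_2$. The columns of $\mathbf V(\mathbf g)$ are orthogonal, with norms at most $|h'_l|\sqrt L\,\|\mathbf A_l\mathbf a(\mathbf g)\|_2$. Hence $\|\mathbf V(\mathbf g)\|\lesssim\delta\|\mathbf g\|_2$ by Lemma 3. With Lemma 4(c), this gives
$$\mathbf Y(\mathbf g)^\top\bar{\mathbf x}=\beta\mathbf g+\boldsymbol\Delta\mathbf g\quad\text{for a matrix }\boldsymbol\Delta\text{ with }\|\boldsymbol\Delta\|\lesssim\delta.\tag{6}$$
Next, since $(\mathbf G\mathbf J\tilde{\mathbf F})_\Gamma=\tilde{\mathbf F}$ and $\tilde{\mathbf F}_\Omega=\mathbf F_\Omega$,
$$\mathbf Y(\mathbf g)\mathbf h=\langle\mathbf g,\mathbf h\rangle\mathbf u+(\mathbf F-\mathbf G\mathbf J\tilde{\mathbf F})(\mathbf g\circ\mathbf h),\qquad(\mathbf Y(\mathbf g)\mathbf h)_\Omega=\langle\mathbf g,\mathbf h\rangle\mathbf u_\Omega.\tag{7}$$
Finally, $\mathbf Y(\mathbf g)=\mathcal M^*\mathcal M(\mathbf X)$, where $\mathbf X$ has column $0$ equal to $g_0\mu\mathbf 1/N$ and other columns $g_l\mathbf u+h_l\mathbf a(\mathbf g)$. Lemma 3 gives $\|\mathcal M(\mathbf X)\|_2\lesssim\|\mathbf g\|_2$. Therefore, for every $\mathbf H$,
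$$|\langle\mathbf Y(\mathbf g),\mathbf H\rangle|\lesssim\|\mathbf g\|_2\|\mathcal M(\mathbf H)\|_2.\tag{8}$$

*Lemma 5:* For some $\mathbf g$ with $\|\mathbf g\|_2\le2$, we have $\mathbf Y(\mathbf g)=\mathbf u_\Omega\mathbf h^\top+\mathbf W+\mathbf R$, where
$$\mathbf W\mathbf h=\mathbf 0,\quad\mathbf W^\top\bar{\mathbf x}=\mathbf 0,\quad\|\mathbf W\|\le\tau-\frac\zeta2,\quad\mathbf R_\Omega=\mathbf 0,\quad\sqrt S\,\|\mathbf R\|_{2,\infty}\le1-\frac\epsilon4.$$

*Proof:* The equation $\beta\mathbf d+\mathbf P\boldsymbol\Delta(\mathbf h+\mathbf d)=\mathbf 0$ has a solution with $\|\mathbf d\|_2\lesssim\delta$, and this solution is orthogonal to $\mathbf h$. Put $\mathbf g=\mathbf h+\mathbf d$ and $\mathbf Y=\mathbf Y(\mathbf g)$. By (6) and (7), $\mathbf P\mathbf Y^\top\bar{\mathbf x}=\mathbf 0$ and $(\mathbf Y\mathbf h)_\Omega=\mathbf u_\Omega$.

Let $\mathbf g'=\mathbf g-t\mathbf h'$. Then $\mathbf g'=(1-t)\mathbf h'+\mathbf d'$ with $\|\mathbf d'\|_2\lesssim\delta$. Set
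$$\mathbf R_0=\mathbf F_{\Omega^c}\operatorname{diag}(\mathbf g'),\qquad\mathbf W=(\mathbf Y-\mathbf R_0)\mathbf P,\qquad\mathbf R=\mathbf R_0\mathbf P+(\mathbf Y\mathbf h)_{\Omega^c}\mathbf h^\top.$$
The decomposition and the three equalities follow. It remains to prove the two norm bounds.

For $\mathbf W$, write
$$\mathbf Y-\mathbf R_0=t[h'_l\mathbf q_l]+\mathbf u\mathbf g'^\top+\mathbf F_\Omega\operatorname{diag}(\mathbf g')+\mathbf V(\mathbf g).$$
In case (i) the first term vanishes and $\tau-\zeta=0$. In case (ii) it has orthogonal columns, and Lemma 4(c) bounds its norm by $t\rho+\tilde O(\delta)=\tau-\zeta+\tilde O(\delta)$. The other terms contribute $\tilde O(\delta)$ after multiplication by $\mathbf P$. Indeed, $\|\mathbf P\mathbf g'\|_2\le|h_0|+\|\mathbf d'\|_2$, and
$$\|\mathbf F_\Omega\operatorname{diag}(\mathbf g')\|\le\|\tilde{\mathbf F}\|\,\|\mathbf h\|_\infty+\sqrt{|\Omega|}\,\|\mathbf F\|_\infty\|\mathbf d'\|_2\lesssim\delta.$$
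Thus $\|\mathbf W\|\le\tau-\zeta/2$.

For $\mathbf R$, consider the term $(\mathbf F-\mathbf G\mathbf J\tilde{\mathbf F})(\mathbf g\circ\mathbf h)$ in (7). At a node $v\in\Gamma\setminus\Omega$, its entry is $g_0h_0\mu(1-\sqrt S\,o_v)$. Outside $\Gamma$, it agrees with
$$\mathbf F(\mathbf h\circ\mathbf h)+\mathbf F(\mathbf d\circ\mathbf h)-\mathbf D\mathbf J\tilde{\mathbf F}(\mathbf g\circ\mathbf h).$$
By Lemma 4(a), the entries are $\tilde O(\delta S^{-1/2})$ in both cases. Together with (4) and Lemma 4(a) and (d), this gives
$$\sqrt S\,\|\mathbf R\|_{2,\infty}\le(1-t)\rho\sqrt{S/m}+\zeta^2+\tilde O(\delta).$$
By (3), the right side is at most $1-\epsilon/4$. ■

### E. Proof of Theorem 2

*Proof:* Let $\mathbf H=\hat{\mathbf Z}-\mathbf x\mathbf h^\top$, so that $\|\mathcal M(\mathbf H)\|_2\le2\eta$. Put $\mathbf H_\perp=(\mathbf I-\bar{\mathbf x}\bar{\mathbf x}^\top)\mathbf H\mathbf P$. Optimality of $\hat{\mathbf Z}$, the subgradient inequalities, (4) and Lemma 5 give
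$$\begin{aligned}0&\ge\langle\mathbf u_\Omega\mathbf h^\top,\mathbf H\rangle+\tau\|\mathbf H_\perp\|_*+S^{-1/2}\|\mathbf H_{\Omega^c}\|_{2,1}\\&\ge\langle\mathbf Y(\mathbf g),\mathbf H\rangle+\frac\zeta2\|\mathbf H_\perp\|_*+\frac\epsilon{4\sqrt S}\|\mathbf H_{\Omega^c}\|_{2,1}.\end{aligned}$$
By (8), $\|\mathbf H_\perp\|_*\lesssim\eta$ and $\|\mathbf H_{\Omega^c}\|_{2,1}\lesssim\sqrt S\,\eta$.

Write $\mathbf H=\mathbf H_1+\mathbf H_2$, where $\mathbf H_2=(\mathbf H_\perp)_\Omega+\mathbf H_{\Omega^c}$. Then $\|\mathbf H_2\|_{2,1}\lesssim\sqrt S\,\eta$, and Proposition 4 gives $\|\mathcal M(\mathbf H_1)\|_2\lesssim\sqrt S\,\eta$. Moreover,
$$\mathbf H_1=\mathbf b\mathbf h^\top+\bar{\mathbf x}\mathbf r^\top,\qquad\mathbf b=(\mathbf H\mathbf h)_\Omega,\qquad\mathbf r=\mathbf P\mathbf H^\top\bar{\mathbf x}.$$

Since $\mathbf r\perp\mathbf h$, (6) and (7) give
$$\langle\mathbf Y(\mathbf r),\mathbf H_1\rangle=\beta\|\mathbf r\|_2^2+\mathbf r^\top\boldsymbol\Delta\mathbf r\ge\frac\tau2\|\mathbf r\|_2^2.$$
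So $\|\mathbf r\|_2\lesssim\|\mathcal M(\mathbf H_1)\|_2$ by (8). By Lemma 3,
$$\frac12\|\mathbf b\|_2^2\le\mathbf b^\top\mathbf G\mathbf b=\sum_{l\ge1}\|h_l\mathbf A_l\mathbf b\|_2^2\le2\|\mathcal M(\mathbf H_1)\|_2^2+2\sum_{l\ge1}r_l^2\|\mathbf A_l\bar{\mathbf x}\|_2^2\lesssim\|\mathcal M(\mathbf H_1)\|_2^2.$$
Hence $\|\mathbf H\|_F\le\|\mathbf b\|_2+\|\mathbf r\|_2+\|\mathbf H_2\|_{2,1}\lesssim\sqrt S\,\eta$. ■

### F. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1:* In both parts, $\mathbf Z'=[h_l\boldsymbol\Pi_l\mathbf x]$ is feasible. It differs from $\mathbf x\mathbf h^\top$, because $\mathbf x$ cannot lie in two eigenspaces. Its columns are orthogonal, so
$$\|\mathbf Z'\|_*=\sum_l|h_l|\,\|\boldsymbol\Pi_l\mathbf x\|_2\le\|\mathbf h\|_2\|\mathbf x\|_2.$$
Thus the nuclear norm alone fails. In part (a) we also have
$$\|\mathbf Z'\|_{2,1}\le\sqrt N\|\mathbf Z'\|_F=\sqrt{N/L}\,\|\mathbf x\|_2<\|\mathbf x\|_1,$$
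so every $\lambda$ fails.

In part (b), choose $x_v>0>x_w$. The matrix $h_0(\mathbf e_v-\mathbf e_w)\mathbf e_0^\top$ lies in $\ker\mathcal M$. Subtracting a small positive multiple of it from $\mathbf x\mathbf h^\top$ reduces the magnitudes of two entries and changes nothing else. This lowers both the $l_1$ and the $l_{2,1}$ norm. In another basis, this kernel element is still supported on rows $v$ and $w$. If the filter has no zero coordinate there, the $l_1$ norm is locally affine in that direction, so $\mathbf x\mathbf h^\top$ is not a unique minimizer. ■

*Proof of Corollary 1:* (a) Here $s(\mathbf x)=|\Omega|$, and $|\Omega|/S\to1$ in probability. For $\alpha>1$, apply Theorem 1 given $\mathbf x$. For $\alpha<1$, apply Theorem 2(i) given $\mathbf h$, with $\epsilon=(1-\alpha)/2$ and $B=1/|\mathbb E\xi|$. Then $K=O(\ln N)$, so the size condition holds for large $N$. The standard bound for spherical caps gives
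$$\mathbb P\big(\|\mathbf h\|_\infty>K/\sqrt L\big)\le2Le^{-K^2/2}\to0.$$

(b) For large $k$, put $X=\exp(k^{1/(C_1+1)})$. The modulus $2k$ is at most a fixed power of $\ln X$, so the Siegel–Walfisz theorem [16] provides a prime $N\equiv1\pmod{2k}$ in $(X/2,X]$. This gives the sequence. Now apply (a) and Proposition 1(b).

(c) By Linnik's theorem [16], for large $k$ there is a prime $N\equiv1\pmod{2k^2}$ with $N\le k^C$, where $C$ is absolute. Put $B=N^c$. Let $\xi=B$ with probability $1/(B^2+1)$, and $\xi=1/B$ otherwise. Then
$$\mathbb E\xi^2=1,\qquad\mathbb E\xi=\kappa=\frac{2B}{B^2+1}\in[1/B,2/B].$$
Take $\epsilon=1/2$ and $S=B^2N/(8L)$, so that $\kappa^2LS\le N/2$. For small $c$ and large $k$, we have $K^{C_1}\le k\le\min\{L,S\}$ and $S\le N$. So Theorem 2(ii) applies. With probability tending to $1$, the number of non-zero entries is $L|\Omega|\ge N^{1+2c}/16\ge N^{1+c}$. ■

## V. Conclusions

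For sources of equal magnitude and typical long filters, $LS=N$ is the exact limit of nuclear plus $l_{2,1}$ minimization over all real normal graph-shift operators. Generalized Paley graphs attain it for random inputs with non-zero mean, and recovery there is stable under noise.

These graphs also show that the $l_1$ norm cannot in general replace the sum. Its failure with two sources comes from the simple top eigenvalue. Corollary 1(c) gives a separate reason, since the sum recovers matrices with more non-zero entries than (P.2) can recover on any graph.

Our examples use random supports and graphs with exactly $L$ distinct eigenvalues. We have not determined whether the limit can be attained for all supports at once, or whether the factor $\sqrt S$ in the noise bound is necessary.
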